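# Stationarity and Unit Roots in Attention-Based Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop a long-run theory for attention-based vector autoregressions. With one head and a nondegenerate score kernel, the model is geometrically ergodic when the spectral radius of its base matrix is below one, and it explodes almost surely when that radius is above one. At a unit root the Granger–Johansen representation fails. We obtain the phase diagram of the one-factor model. The factor can trend linearly without an intercept, develop a two-period cycle of growing amplitude, or be stationary although every frozen-coefficient VAR has a unit root. For any number of heads, we find the exact threshold for stationarity under all attention parameters. It is the 1-radius of the base matrices. Below one, every context length and every choice of scores gives a stationary model. Above one, some choice gives an explosive model, even when all frozen-coefficient VARs are stable.

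**Keywords:** Vector autoregression, attention mechanism, geometric ergodicity, unit roots, joint spectral radius.

**JEL Classification:** C22, C32, C45, C62

## 1 Introduction

Much of VAR analysis rests on one classification. The characteristic roots tell the researcher whether the model is stationary, has stochastic trends, or explodes. Antolín-Díaz and Rubio-Ramírez (2026), henceforth ADRR, show that the attention mechanism of Vaswani et al. (2017) defines a VAR with coefficients $A_{t,\ell}=\sum_m\alpha^m_{t,\ell}B^m$, where head $m$ has a fixed base matrix $B^m$ and state-dependent lag weights $\alpha^m_{t,\ell}$. They give no such classification, and they list stability analysis first among their directions for further work.

The coefficients add up to a constant matrix, and the model reduces to a linear VAR as attention is turned off. One might therefore expect it to inherit the long-run behavior of that VAR. This paper shows that it does not. Scores grow with the level of the data, so far from the origin even very weak attention stops averaging lags and starts selecting them. Long-run behavior is governed by this selection. We prove three theorems.

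First, with one head and a nondegenerate score kernel, the spectral radius of $B$ decides stationarity whenever it differs from one (Theorem 1). The context length and the lag profile play no role, in contrast to the nested linear VAR.

Second, we determine what happens at a unit root in the single-head model with a one-dimensional embedding, the specification that ADRR estimate (Theorem 2). Selection retains some shocks and discards others, which converts volatility into drift. Four growth rates and the sign of the score kernel determine whether the common factor trends, cycles with growing amplitude, or is stationary. In particular, an arbitrarily small amount of attention can make a unit-root process with drift stationary. Linear growth without an intercept also arises with any number of unit roots (Proposition 1).

Third, for any number of heads, the threshold for stationarity under all attention parameters is $\varrho=1$, where

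$$\varrho=\lim_{k\to\infty}\Big(\sum_{m_1,\dots,m_k}|B^{m_1}\cdots B^{m_k}|\Big)^{1/k}\tag{1}$$

(Theorem 3). Sufficiency of $\varrho<1$ is short. The converse requires scores that generate a destabilizing sequence of lag weights from the data alone and keep doing so under Gaussian shocks.

**Related literature.** For smooth-transition and regime-switching VARs, the leading stationarity conditions bound a joint spectral radius of companion matrices (Liebscher, 2005; Saikkonen, 2008; Kheifets and Saikkonen, 2020; Duffy et al., 2023). These conditions are sufficient only, and here they would involve $L^H$ companion matrices for $H$ heads and $L$ lags. Liebscher also shows that stable regimes can combine into an unstable process. The idea of studying a nonlinear autoregression through its behavior far from the origin appears in Cline and Pu (1999). Chan et al. (1985) show that regime-dependent intercepts can stabilize a threshold autoregression with unit slopes. In Theorem 2 the restoring force comes from the selection of past shocks.

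The quantity (1) is, up to normalization, the $p$-radius with $p=1$ (Jia, 1995; Protasov, 1997; Morris, 2016), and our sufficiency proof uses a norm from that literature. The closest precedent for Theorem 3 is the criterion of Chazan and Miranker (1969) for linear iterations with externally chosen delays. The Hale–Silkowski criterion (Hale and Verduyn Lunel, 1993) treats constant delays.

Among attention models, Gao et al. (2026) establish stationarity for a VAR with nonrandom attention across variables, which is linear in the data. Geshkovski et al. (2023) study deterministic dynamics across layers, and Blumer et al. (2026) study long-run token frequencies over a finite vocabulary.

**Organization of the paper.** Section 2 sets out the model. Section 3 treats a single head, Section 4 unit roots, and Section 5 multiple heads. Section 6 concludes.

## 2 Attention Models

### 2.1 Notation and definitions

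We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\rho(\cdot)$ for the spectral radius. Positive constants $c$ and $C$ may change from line to line. The context window is $Y_t=(y_t,\dots,y_{t-L+1})$, with $y_t\in\mathbb R^n$.

A model is *stable* if the Markov chain $Y_t$ is geometrically ergodic. It then has a unique stationary distribution. A model is *explosive* if, from every initial window, $|Y_t|\to\infty$ almost surely and the growth is exponential with positive probability. An explosive model has no stationary distribution.

### 2.2 Econometric environment

Substituting the embeddings $x_{t-\ell}=p_\ell+W_xy_{t-\ell}$ into the queries, keys and values of ADRR gives the reduced form

$$y_t=\sum_{m=1}^H\sum_{\ell=1}^L\alpha^m_{t,\ell}\,(r^m_\ell+B^my_{t-\ell})+\varepsilon_t,\qquad \alpha^m_t=\operatorname{softmax}(s^m_t),\tag{2}$$

$$s^m_{t,\ell}=b^m_\ell+y_{t-1}^\top a^m_\ell+y_{t-\ell}^\top f^m+y_{t-1}^\top K^my_{t-\ell}.\tag{3}$$

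The innovations are independent $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite.

Conversely, every model (2)–(3) comes from their architecture, with dimensions that do not depend on $L$. Take the embedding $(y_{t-\ell},1,\{a^m_\ell,b^m_\ell,r^m_\ell\}_m)$, the query $(y_{t-1},1)$, a key proportional to $(a^m_\ell+K^my_{t-\ell},\,b^m_\ell+y_{t-\ell}^\top f^m)$, and the value $r^m_\ell+B^my_{t-\ell}$.

### 2.3 Markov chain tools

The $L$-step transition density of $Y_t$ is positive and continuous. The chain is therefore irreducible and aperiodic, and compact sets are small. So is any set from which a fixed compact set is reached in a fixed number of steps with probability bounded below. We use two standard results.

**Drift criterion.** Suppose $V\ge1$ satisfies $\mathbb E[V(Y_N)\mid Y_0]\le\theta V(Y_0)+C\,\mathbf 1\{Y_0\in\mathcal S\}$ for some $N$, some $\theta<1$ and a small set $\mathcal S$. Then the model is stable (Meyn and Tweedie, 1993, Theorem 15.0.1, applied to the $N$-step chain).

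**Zero-one law.** Suppose a shift-invariant event has probability at least $c$ from every initial window in a set $\mathcal S$. By Lévy's zero-one law, it occurs almost surely on the paths that visit $\mathcal S$ infinitely often.

**Lemma 1** (Contraction)**.** *Suppose a norm $\|\cdot\|$ and a number $\gamma\in(0,1)$ satisfy $\|\sum_mB^mx_m\|\le\gamma\max_m\|x_m\|$ for all $x_1,\dots,x_H$. Then the model is stable, and its stationary distribution has all moments.*

*Proof.* Let $\theta=\gamma^{1/L}$ and $V_t=\max_{0\le i<L}\theta^i\|y_{t-i}\|$. Each head forms a convex combination of lags, so $\|y_t\|\le\gamma\theta^{1-L}V_{t-1}+C+\|\varepsilon_t\|$. Hence $V_t\le\theta V_{t-1}+C+\|\varepsilon_t\|$. The drift criterion applies to $1+V_t$, and iterating the inequality bounds every moment. □

## 3 Single-Head Attention

In this section $H=1$, and we drop the head index. If attention always selected one lag, each observation would equal $B$ times an earlier one plus a shock, and an explosive eigenvalue could not be averaged away. Averaging requires near ties between scores. The next lemma lets us rule out near ties between distant observations.

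**Lemma 2** (Anti-concentration)**.** *Let $Q$ be a polynomial of degree at most two whose Hessian has norm at most $h$, and let $y\sim\mathcal N(\mu,\Sigma)$. For $\tau\ge1$,*

$$\mathbb P\big(|\nabla Q(y)|>\tau^4+Q(y)^2\big)\le C\tau^{-2},$$

*where $C$ depends only on $h$ and $\Sigma$.*

*Proof.* We may take $\tau$ large. Write $y=\mu+\varepsilon$ and $g=|\nabla Q(\mu)|$. We have $\mathbb P(|\varepsilon|>\tau)\le C\tau^{-2}$. When $|\varepsilon|\le\tau$, the event forces $g\ge\tau^4/2$ and $Q(y)^2\le2g$. It then gives $|Q(\mu)+\nabla Q(\mu)^\top\varepsilon|\le(2g)^{1/2}+h\tau^2\le Cg^{1/2}$. The variable inside the absolute value is normal with standard deviation at least $cg$, so this has probability at most $Cg^{-1/2}\le C\tau^{-2}$. □

**Theorem 1** (Stationarity with one head)**.** *Let $H=1$. If $\rho(B)<1$, the model is stable. If $\rho(B)>1$ and both $K$ and $S=K+K^\top$ are nonsingular, then $|y_t|$ grows exponentially almost surely, from every initial window.*

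*Proof.* The first claim follows from Lemma 1, with a norm in which $B$ is a contraction. Let $\rho(B)>1$.

*Step 1: near ties.* View $D_{ij}=s_{t,i}-s_{t,j}$ as a polynomial in $y_{t-1}$ with coefficients known at $t-2$. For $i,j\ge2$, its gradient is $K(y_{t-i}-y_{t-j})+a_i-a_j$. For $i=1<j$, completing the square gives

$$D_{1j}=\tfrac12(y_{t-1}-\hat y)^\top S(y_{t-1}-\hat y)+Q_j(y_{t-j}),\qquad \hat y=S^{-1}(Ky_{t-j}+a_j-a_1-f).$$

Here $Q_j$ is a fixed quadratic with the nonsingular Hessian $-K^\top S^{-1}K$.

Call date $s$ *$\tau$-regular* if $|\nabla Q(y_s)|\le\tau^4+Q(y_s)^2$ whenever $Q$ is a score difference of date $s+1$ or one of the $Q_j$. By Lemma 2, this fails with conditional probability at most $C\tau^{-2}$. If dates $t-L,\dots,t-1$ are $\tau$-regular, then

$$|y_{t-i}-y_{t-j}|\le C(\tau^{16}+D_{ij}^8).\tag{4}$$

For $i,j\ge2$ this follows from the gradient formula. For $i=1$, regularity of $t-1$ gives $|y_{t-1}-\hat y|\le C(\tau^4+D_{1j}^2)$, and hence $|Q_j(y_{t-j})|\le C(\tau^8+D_{1j}^4)$. Regularity of $t-j$ then bounds $|y_{t-j}|$, and with it $|\hat y|$ and $|y_{t-1}|$, by the right side of (4).

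If lag $i$ has the highest score, then $\alpha_{t,j}\le e^{-|D_{ij}|}$. Thus (4) implies

$$|y_t-By_{t-i}|\le C\tau^{16}+|\varepsilon_t|.\tag{5}$$

*Step 2: growth.* Let $w$ be a unit left eigenvector of $B$, possibly complex, for an eigenvalue of modulus $\rho(B)$. Set $\xi_t=|w^*y_t|$. Fix $N$ so large that, given any history up to date $L$, with probability at least $1/2$ every date $s>L$ is $(N+s)$-regular and has $|\varepsilon_s|\le N+s$. If dates $1,\dots,L$ are also $N$-regular, (5) gives

$$\xi_t\ge\rho(B)\min_\ell\xi_{t-\ell}-C(N+t)^{16},\qquad t>L.$$

Take $\gamma>1$ with $\gamma^L<\rho(B)$. For $R$ large, induction shows that $\xi_1,\dots,\xi_L\ge R\gamma^L$ implies $\xi_t\ge R\gamma^t$ for all $t$.

*Step 3: the first $L$ dates.* Fix a real vector $h_0$ with $|w^*h_0|\ge R\gamma^L+N$. If $\mu$ is the conditional mean of $y_s$, then one of the two vectors $\mu'=\mu\pm h_0$ has $|w^*\mu'|\ge R\gamma^L+N$. Under $\mathcal N(\mu',\Sigma)$, the $N$-regular values within distance $N$ of $\mu'$ have probability at least $1/2$, provided $N$ was chosen large. On that set $\xi_s\ge R\gamma^L$, and the ratio of the true density to the shifted one is bounded below uniformly in $\mu$.

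Exponential growth therefore has probability bounded below over all initial windows. The zero-one law completes the proof. □

When the embedding dimension $d$ is smaller than $n$, the theorem applies to $W_xy_t$. This is itself a single-head model, with kernel proportional to $W_q^\top W_k$ and with the same nonzero eigenvalues as $B$.

**Example 1** (Weak attention is not a small perturbation)**.** Let $n=1$ and $-L<B<-1$, with scores $Ky_{t-1}y_{t-\ell}$. At $K=0$ the model is a linear autoregression. Its lag polynomial $\phi$ satisfies $(1-\zeta)\phi(\zeta)=1-(1-\beta)\zeta-\beta\zeta^{L+1}$ with $\beta=|B|/L$, and $\phi(1)>0$. It has no root in the closed unit disk, so the model is stable. For every $K\ne0$, it explodes almost surely.

## 4 Unit Roots

### 4.1 The common factor

Consider the single-head model with $d=1$ and $L\ge2$, and write $\Lambda=W_\mu W_v$. The matrix $B=\Lambda W_x$ has a unit root when $W_x\Lambda=1$. In that case $y_t$ equals $\Lambda W_xy_t$ plus a constant and white noise, so all persistence is in the scalar $W_xy_t$.

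Let $z_t=W_xy_t+p_1$, and then absorb the intercept into the positional effects $p_\ell$. Terms common to all scores cancel, which leaves

$$z_t=\sum_{\ell=1}^L\alpha_{t,\ell}(z_{t-\ell}+p_\ell)+e_t,\qquad s_{t,\ell}=b_\ell+Fz_{t-1}(z_{t-\ell}+p_\ell),\tag{6}$$

with $e_t\sim\mathcal N(0,\sigma^2)$. When $F=0$, the factor is a random walk with drift plus a stationary term, as in Engle and Granger (1987) and Johansen (1991).

Now let $F\ne0$. If $Fz_{t-1}>0$, a lag whose value $z_{t-\ell}+p_\ell$ falls short of the maximum by $\Delta$ has weight at most $Ce^{-|Fz_{t-1}|\Delta}$. Since $\Delta e^{-a\Delta}\le1/a$,

$$z_t=\max_\ell\,(z_{t-\ell}+p_\ell)+e_t+O(1/|z_{t-1}|),\tag{7}$$

uniformly in the window. If $Fz_{t-1}<0$, the same holds with the minimum.

### 4.2 Four growth rates

For a set of lags $\mathcal L$, consider the max-plus recursion (Baccelli et al., 1992)

$$\xi_t=\max_{\ell\in\mathcal L}\,(\xi_{t-\ell}+p_\ell)+e_t,\qquad \xi_t=0\ \text{ for }t\le0.\tag{8}$$

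Let $g^+$ be the limit of $\xi_t/t$ when $\mathcal L$ contains all lags, and $g_e^+$ the limit when it contains the even lags. Define $g^-$ and $g_e^-$ in the same way with the minimum.

These recursions are monotone and commute with adding a constant. Changing the initial window by at most $\Delta$ therefore changes the solution by at most $\Delta$, and errors made along the way at most add up. We use this comparison property throughout.

**Lemma 3** (Ordering of the rates)**.** *The four limits exist almost surely and in mean, are nonrandom, and satisfy $g^-<g_e^-\le g_e^+<g^+$. The middle inequality is strict if and only if $L\ge4$.*

*Proof.* With all lags, the window maximum is subadditive. Divided by $t$, it converges to a constant almost surely and in mean by the subadditive ergodic theorem (Kingman, 1968). Comparing (8) at two consecutive dates gives

$$|\xi_t-\xi_{t-1}|\le C+|e_t|+|e_{t-1}|,\tag{9}$$

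so the limit is finite and $\xi_t/t$ shares it. With even lags, the even and odd dates follow separate recursions of the same type, with $\lfloor L/2\rfloor$ lags. The minimum is symmetric.

The value $\xi_t$ is the maximum of $\sum_i(p_{t_i-t_{i-1}}+e_{t_i})$ over chains $t_0\le0<t_1<\dots<t_k=t$ with steps in $\mathcal L$. For even $t$, the best chain with even steps has at least $t/L$ steps and does not depend on the odd shocks. Inserting the date $t_i-1$ changes its value by at least $e_{t_i-1}-C$. Doing so whenever this is positive gains at least $ct$ in expectation. Hence $g^+>g_e^+$, and likewise $g^-<g_e^-$.

For $L\ge4$, inserting midpoints into the chain with all steps equal to four gives $g_e^-<p_4/4<g_e^+$. For $L\le3$, both rates equal $p_2/2$. □

### 4.3 The phase diagram

**Theorem 2** (Long-run behavior at a unit root)**.** *Consider (6) with $L\ge2$ and $F\ne0$, and suppose that none of the four rates is zero. From every initial window the following holds, with all limits almost sure.*

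| Position of zero | $F>0$ | $F<0$ |
|---|---|---|
| $0<g^-$ | $z_t/t\to g^+$ | $z_t/t\to g^-$ |
| $g^-<0<g_e^-$ | trend of random sign | stable |
| $g_e^-<0<g_e^+$ | trend of random sign | growing cycle |
| $g_e^+<0<g^+$ | trend of random sign | stable |
| $g^+<0$ | $z_t/t\to g^-$ | $z_t/t\to g^+$ |

*A trend of random sign means that $z_t/t$ converges to $g^+$ or to $g^-$, each with positive probability. A growing cycle means that $z_t/t$ converges to $g_e^+$ along dates of one parity and to $g_e^-$ along the others.*

*Proof.* The process lies between the minimum and maximum recursions started from its initial window. In the first and last rows it therefore diverges linearly with a known sign. The errors in (7) are then $O(1/t)$, and the stated limits follow. From now on $g^-<0<g^+$.

*Step 1: settled windows.* Fix a large $R$. Call a window *settled* if all its entries have modulus at least $R$ and their signs are constant or, when $F<0$, alternating. As long as the sign pattern persists with moduli above $R/2$, (7) shows that the process obeys the following recursions, up to errors of at most $C/R$ per date.

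- If $F>0$, a positive window follows the maximum and a negative window follows the minimum.
- If $F<0$, a positive window follows the minimum and a negative window follows the maximum.
- If $F<0$ and signs alternate, the positive entries follow the even-lag maximum and the negative entries follow the even-lag minimum.

Call the entries of one sign *outward* if the rate of their recursion has that same sign. For a rate $g>0$, the variable $\inf_t(\xi_t-gt/2)$ is finite almost surely, and similarly for $g<0$. So, with probability tending to one as $R\to\infty$, outward entries stay beyond $R/2$ and move away linearly for as long as the entries of the other sign, if any, stay beyond $R/2$.

From any window, a settled one is reached within $2L$ dates with probability at least $c(R)>0$. To see this, let $R'=R+CL$ with $C$ large. Each new value has modulus at least $R'$ with conditional probability bounded below. If $F>0$, one such value followed by $L$ shocks in $[-1,1]$ suffices, by (7) and the presence of lag one. If $F<0$, require $L$ such values, stopping at the first change of sign if there is one. After a change of sign, $L$ shocks in $[-1,1]$ produce an alternating window, by (7) and the presence of lag two.

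*Step 2: trends.* If $F>0$, both settled patterns are outward. With probability bounded below over all initial windows, the process settles and then diverges linearly. On that event the errors in (7) are $O(1/t)$, and $z_t/t$ tends to $g^+$ or $g^-$. The zero-one law makes this almost sure. Irreducibility gives each limit positive probability.

*Step 3: cycles.* Let $F<0$ and $g_e^-<0<g_e^+$. Both signs of an alternating window are outward. The constant patterns drift toward zero, so almost surely the process does not remain above $R'$ forever, or below $-R'$ forever. Infinitely often, then, either two consecutive values lie beyond $R'$ with opposite signs, or $|z_t|\le R'$.

The second case leads to the first with probability bounded below. Indeed, if $z_{t+1}\ge R'$, then $z_{t+2}\le z_t+C+e_{t+2}$ by (7), and the case $z_{t+1}\le-R'$ is symmetric. By Step 1, the first case leads to a growing cycle with probability bounded below. The zero-one law applies.

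*Step 4: small sets in the stable phases.* Let $F<0$ and $g^-<0<g_e^-$. The other stable phase follows by changing the signs of $z_t$ and $p_\ell$. Let $\underline z_t$ be the window minimum, $V_t=|\underline z_t|$, and $\chi_t=C+|e_t|$ with $C$ large. Then

$$\underline z_t\ge\underline z_{t-1}-\chi_t,\qquad \max(\underline z_t,0)\le\max(\underline z_{t-1},0)+\chi_t.\tag{10}$$

The first bound holds because attention forms a convex combination. For the second, if $z_{t-1}\ge1$ then $z_t\le\underline z_{t-1}+\chi_t$ by (7), and otherwise $\underline z_t<1$. In particular, $V_t\le V_{t-1}+\chi_t$.

Each set $\{V\le\bar V\}$ is small. Suppose the next $L+1$ shocks fall in a fixed interval located high enough. Then all new values exceed one, and from the second onward they are bounded by (10) and $z_t\le\underline z_{t-1}+\chi_t$. The window thus enters a fixed compact set.

*Step 5: drift.* Let $\kappa=\frac13\min(1,|g^-|,g_e^-)$. We claim that for every $\eta>0$ there are $N$ and $\bar V$ such that

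$$\mathbb P(V_N\le V_0-\kappa N)\ge1-\eta\quad\text{whenever }V_0\ge\bar V.\tag{11}$$

We take $R$, $n_0$, $N$ and $\bar V$ large, in that order, and discard finitely many events of arbitrarily small probability. First, assume $\sum_{t\le N}\chi_t\le AN$, where $A=2\mathbb E\chi_1$.

Suppose $\underline z_0\ge\bar V$. The process stays above $\bar V-AN$ and follows the minimum recursion. At date $L$ the whole window is below $\underline z_0+\sum_{t\le L}\chi_t$. Lemma 3 then gives $0<\underline z_N\le\underline z_0+g^-N/2$.

Suppose $\underline z_0\le-\bar V$. If $\underline z_t\ge\underline z_0+(A+1)N$ for some $t\le N$, then $\underline z_N\ge\underline z_0+N$ by (10). Otherwise every window up to date $N$ has an entry below $-\bar V+(A+1)N$. By Step 1 we may assume that the window first settles at a date $\tau\le n_0$. Its pattern must be alternating or negative.

- If it alternates, the positive entries are outward, because $g_e^+>0$. Each new negative entry is at most $\underline z_{t-1}+\chi_t<-R$. The pattern therefore lasts until $N$, and the negative entries rise at rate $g_e^-$.
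- If it is negative, we may assume that the next $L+1$ shocks are small relative to $R$. The maximum recursion then holds for those dates. By (9), all entries afterward lie below $-\bar V+(A+2)N$. The window maximum rises by at most $\chi_t$ per date, so the pattern lasts until $N$. The entries rise at rate $g^+>g_e^-$.

In both cases, comparison with the recursion restarted at $\tau$ gives $\underline z_N\ge\underline z_\tau+g_e^-N/2$. Also $\underline z_\tau\ge\underline z_0-\sum_{t\le n_0}\chi_t$, so $\underline z_N\ge\underline z_0+\kappa N$. Since $\underline z_N\le AN$ by (10), this proves (11).

Let $\Delta=\max(V_N-V_0,-\kappa N)$, so that $-\kappa N\le\Delta\le\sum_{t\le N}\chi_t$. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\Delta\le-\kappa N(1-\eta)+CN\sqrt\eta,$$

which is negative for small $\eta$. A second-order expansion gives $\mathbb Ee^{\delta\Delta}\le\theta<1$ for small $\delta>0$, uniformly over $V_0\ge\bar V$. The drift criterion applies to $e^{\delta V}$. □

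The rates depend on $L$, $\sigma$ and the positional effects. They do not depend on $|F|$ or on the score biases, so shrinking attention toward zero never moves the boundaries between phases.

**Example 2** (A unit root with drift)**.** Let $p_\ell=\mu$ for every lag. By the chain representation, $g^-$ is continuous in $\mu$ with slope between $1/L$ and $1$. Write its unique zero as $\sigma\mu_L$, with $\mu_1=0$. Lemma 3 gives $\mu_{\lfloor L/2\rfloor}<\mu_L$. For every $F<0$, the factor

- has a growing cycle if $|\mu|/\sigma<\mu_{\lfloor L/2\rfloor}$;
- is stable if $\mu_{\lfloor L/2\rfloor}<|\mu|/\sigma<\mu_L$;
- trends if $|\mu|/\sigma>\mu_L$.

Stationarity thus depends on the intercept and on the shock variance. Frozen-coefficient impulse responses cannot detect it, since they show a permanent effect at every date. For $F>0$ and $\mu=0$, the factor acquires a trend of random sign with slope proportional to $\sigma$.

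### 4.4 Several unit roots

ADRR suggest shrinking toward $W_xW_\mu=I_d$. In the single-head model, under their normalization $W_v=I_d$, this is a model with $d$ unit roots. Spontaneous trends arise there too.

**Proposition 1** (Linear growth without an intercept)**.** *Let $H=1$, $L\ge2$ and $W_xW_\mu W_v=I_d$. Suppose that $W_q=W_k$ has rank $d$ and that the intercept and positional effects are zero. Then $\liminf_t|y_t|/t>0$ almost surely.*

*Proof.* In suitable coordinates, $z_t=W_xy_t$ satisfies $z_t=\sum_\ell\alpha_{t,\ell}z_{t-\ell}+e_t$, with scores $b_\ell+z_{t-1}^\top z_{t-\ell}$ and nondegenerate Gaussian $e_t$. Let $u_t=z_t/|z_t|$ and $G_t=\max_\ell u_{t-1}^\top(z_{t-\ell}-z_{t-1})\ge0$. As in (7),

$$|z_t|\ge u_{t-1}^\top z_t\ge|z_{t-1}|+G_t+u_{t-1}^\top e_t-C/|z_{t-1}|.\tag{12}$$

Divide time into blocks of $L+2$ dates. Call a block successful if its first $L+1$ shocks have norm at most three, the first $L$ satisfy $u_{t-1}^\top e_t\ge2$, and the next satisfies $u_{t-1}^\top e_t\le-2$. Success has conditional probability bounded below.

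Suppose $|z_t|\ge R$ during a successful block, with $R$ large. By (12), each of the first $L$ shocks raises the norm by at least one. The latest observation then has the highest score, by a margin of at least its norm minus a constant. At the next date $z_t=z_{t-1}+e_t+o(1)$ as $R\to\infty$, and so $G_{t+1}\ge u_t^\top(z_{t-1}-z_t)\ge1$.

Summing (12), until the norm first falls below $R$ we have $|z_t|\ge|z_0|+ct-C+M_t$. Here $M_t$ is a martingale whose increments have uniformly bounded conditional variance. Kolmogorov's inequality on dyadic intervals shows that, if $|z_0|$ is large enough, then $|z_t|\ge R+ct/2$ for all $t$ with probability at least $1/2$. Such a starting value is reached in one step with probability bounded below. The zero-one law applies. □

## 5 Multi-Head Attention

Different heads can select observations of opposite sign, so cancellations in $\bar B=\sum_mB^m$ no longer protect the model. For a word $w=(m_1,\dots,m_k)$, write $B_w=B^{m_1}\cdots B^{m_k}$ and $|w|=k$. The limit (1) exists by submultiplicativity.

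### 5.1 Two lemmas

The first lemma turns a growing deterministic path into stochastic explosion.

**Lemma 4** (Tracking)**.** *Let $y^\star$ solve $y_t=\sum_{m,\ell}\pi^m_{t,\ell}B^my_{t-\ell}$ for deterministic weights $\pi$. Suppose that, for some $\gamma>1$ and $\epsilon>0$:*

*(i) $|Y^\star_t|\ge c\gamma^t$, and the transition matrix of this recursion from $s$ to $t$ has norm at most $C\gamma^{t-s}$;*

*(ii) for all large $R$ and all $t\ge1$, $|Y_{t-1}-RY^\star_{t-1}|\le\epsilon R\gamma^t$ implies $|\alpha^m_{t,\ell}-\pi^m_{t,\ell}|\le Ce^{-cR\gamma^t}$.*

*Then the model is explosive.*

*Proof.* Start within distance one of $RY_0^\star$, and suppose $|\varepsilon_t|\le t$ for all $t\ge1$, an event of positive probability. While the premise of (ii) holds, $y_t-Ry_t^\star$ solves the linear recursion with a forcing term bounded by $C+t$, uniformly in $R$. By (i), $|Y_t-RY_t^\star|\le C\gamma^t$. For large $R$, the premise therefore holds forever by induction.

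Exponential growth thus has probability bounded below on a ball of initial windows. By positivity of the transition density, the same is true on every compact set. By the zero-one law, almost every path either grows exponentially or visits each compact set finitely often. □

A linear VAR with a companion eigenvalue outside the unit circle is also explosive. Project on a left eigenvector and conclude in the same way.

A *sign pattern* of depth $k$ is a map $\nu$ from words of length $k$ to $\{\pm1\}$. Set $Z_\nu=\sum_{|w|=k}\nu(w)B_w$. Let $\mathcal R$ be the convex hull of all $Z_\nu$ of positive depth, and let $\mathcal A$ be the span of all $B_w$ with $|w|\ge1$.

**Lemma 5** (An amplified projection)**.** *If $\varrho>1$, there is a nonzero $E\in\mathcal A$ with $E^2=E$ and $\lambda E\in\mathcal R$ for every real $\lambda$.*

*Proof.* The set $\mathcal R$ is convex, symmetric and closed under products. It contains each $B_w$, as the average of two patterns that agree only at $w$. It is therefore a neighborhood of zero in $\mathcal A$, and its closure lies in $2\mathcal R$. The set $J=\{X:\lambda X\in\mathcal R\text{ for all }\lambda\}$ is a subspace and a two-sided ideal of $\mathcal A$.

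The projection of $\mathcal R$ on $J^\perp$ is bounded. Indeed, half of that projection lies in $\mathcal R$ by convexity. If it were unbounded, a limit of normalized elements would give a nonzero element of $J\cap J^\perp$.

Suppose every element of $J$ is nilpotent. By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously triangularizable (Radjavi and Rosenthal, 2000), so $J^n=0$. In a basis adapted to the invariant subspaces $J^i\mathbb R^n$, each $B^m$ is block triangular, and elements of $J$ have zero diagonal blocks. The diagonal blocks of elements of $\mathcal R$ are therefore bounded. Matching $\nu$ to the signs of one entry shows that $\sum_{|w|=k}|(B_w)_{ij}|\le C$ for each entry of a diagonal block. In the expansion of $B_w$, a nonzero term has at most $n-1$ off-diagonal factors. Hence $\sum_{|w|=k}|B_w|\le Ck^{n-1}$, contradicting $\varrho>1$.

Some $X\in J$ is thus not nilpotent. Let $E$ be the projection onto the range of $X^n$ along its kernel. It is a polynomial in $X$ without constant term, so $E\in J$. □

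### 5.2 The stationarity threshold

**Theorem 3** (Stationarity for all attention parameters)**.** *Fix $B^1,\dots,B^H$.*

*(i) If $\varrho<1$, the model is stable, with all moments, for every context length and all values of the other parameters.*

*(ii) If $\varrho>1$, then for every sufficiently large $L$ there are scores (3) under which the model is explosive, whatever $\Sigma$ and the intercepts.*

*Proof of (i).* Take $\gamma\in(\varrho,1)$ and define

$$|u|_*=\sum_{k\ge0}\gamma^{-k}\sum_{|w|=k}|B_w^\top u|.$$

This norm satisfies $\sum_m|(B^m)^\top u|_*\le\gamma|u|_*$. Its dual norm satisfies the hypothesis of Lemma 1. □

*Proof of (ii).* We build a periodic sequence of weights that repeatedly applies $2E$. We then arrange for the direction of the latest observation to reveal which weights come next. Take $E$ from Lemma 5 and $v\ne0$ with $Ev=v$. Let $U=\mathcal Av$, which contains $v$.

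*Step 1: two linear cases.* If $\rho(\bar B)>1$, constant weights concentrated on lag one give an explosive linear VAR.

If $\dim U=1$, then $B^mv=\beta_mv$, and $2E\in\mathcal R$ forces $\sum_m|\beta_m|>1$. Assign heads with $\beta_m<0$ to lag one and the others to lag two. On the line through $v$, the monic characteristic polynomial takes the value $1-\sum_m|\beta_m|<0$ at $-1$, so it has a root below $-1$. An explosive root persists for nearby positive weights.

We may therefore assume $\rho(\bar B)\le1$ and $\dim U\ge2$.

*Step 2: one round.* Let $\mathcal V=\mathcal AE$. Since $E=E^p$, this space is spanned by the $B_wE$ with $|w|>p$, for every $p$. We can thus choose $\bar k$ with two properties:

- $4E=(2E)^2$ is a convex combination of matrices $Z_\nu$ with depths in $[2,\bar k]$;
- the $Z_\nu E$ with depths in $[2,\bar k]$ span $\mathcal V$, even after any one depth is removed.

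Call the patterns of depths $1,\dots,\bar k$ *nodes*, and number them $j=1,\dots,N$ by increasing depth $k(j)$. Fixing the first letter of a word at $m$ turns node $j$ into a pattern $j_m$ of depth $k(j)-1$, and $Z_j=\sum_mB^mZ_{j_m}$. The two patterns of depth zero are denoted $\pm$, with $Z_\pm=\pm I$.

Average the convex combination above with the uniform distribution on nodes of depth at least two. This gives a probability vector $\omega^+$, positive exactly on those nodes, with $\sum_i\omega_i^+Z_i=2E$. Reversing all signs gives $\omega^-$.

A *round* maps $(X_1,\dots,X_N)\in\mathbb R^{nN}$ to $(X'_1,\dots,X'_N)$ by

$$X'_\pm=\sum_i\omega_i^\pm X_i,\qquad X'_j=\sum_mB^m\Big[(1-\delta)X'_{j_m}+\delta\sum_i\eta^m_{ji}X_i\Big],\tag{13}$$

where the probability vectors $\eta^m_j$ are chosen below.

At $\delta=0$, this linear map $M_0$ factors through the pair $(X'_+,X'_-)$. The pair $(x,-x)$ puts $Z_jx$ at node $j$ and returns $(2Ex,-2Ex)$ in the next round. The pair $(x,x)$ puts $\bar B^{k(j)}x$ at node $j$ and returns $(\Pi x,\Pi x)$, where $\Pi=\sum_j\omega_j^+\bar B^{k(j)}$ has $\rho(\Pi)\le1$. Thus $M_0$ has the eigenvalue $2$ with algebraic multiplicity $\operatorname{rank}E$, and all its other eigenvalues lie in the closed unit disk.

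*Step 3: distinct directions.* Choose a ball $\mathcal G$ about zero in $\mathcal V$ such that $4\mathcal G\subset\operatorname{conv}\{Z_iE:k(i)\ne k(j)\}$ for every $j$. For $\delta>0$, define successively

$$T_\pm=\pm E,\qquad T_j=\sum_mB^m\big[(1-\delta)T_{j_m}+\delta G_j^m\big],\qquad G_j^m\in\mathcal G.$$

We have $\mathcal Vv=U$ and $\sum_mB^mU=U$. As the $G^m_j$ vary, $T_jv$ therefore ranges over a set with nonempty interior in $U$. Since $\dim U\ge2$, we can make $T_1v,\dots,T_Nv$ nonzero and pairwise noncollinear.

As $\delta\to0$, $T_j\to Z_jE$ uniformly in these choices. For small $\delta$ there are thus probability vectors $\eta_j^m$, supported on depths other than $k(j)$, with $\sum_i\eta^m_{ji}T_i=2G_j^m$. The $Z_iE$ of depth at least two affinely span $\mathcal V$, and $\omega^\pm$ is positive on them. We can therefore adjust $\omega^\pm$ by $o(1)$, keeping its support, so that $\sum_i\omega_i^\pm T_i=\pm2E$.

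Let $M$ be the map (13) with these weights. By construction, it sends $(T_jx)_j$ to $(2T_jx)_j$. As $x$ varies over the range of $E$, these vectors fill a space of dimension $\operatorname{rank}E$. Since $M\to M_0$, for small $\delta$ they account for all eigenvalues of modulus above $3/2$, counted with multiplicity. Fix such a $\delta$. Then

$$|M^k|\le C2^k\quad\text{for all }k.\tag{14}$$

Note also that no node uses its own value from the previous round.

*Step 4: placing the rounds in time.* Choose positive integers $\theta_j\equiv j\pmod N$ with $\theta_{j+1}>2\theta_j$. Their nonzero differences are all distinct. Let $P>2\theta_N$ be a multiple of $N$, and let $L\ge2P$. Every date can be written uniquely as $t=\theta_j+qN+kP$, with $0\le q<P/N$ and $k$ an integer. At that date, compute node $j$ of round $k$ in the $q$th of $P/N$ interleaved copies of (13).

Node $j$ reads node $i<j$ of the current round at lag $\theta_j-\theta_i<P/2$. It reads node $i\ne j$ of the previous round at lag $P+\theta_j-\theta_i>P/2$. So no lag is used by two different nodes.

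The result is a recursion of the form in Lemma 4. Its weights $\pi^m_{j,\ell}$ depend on $t$ only through $j\equiv t\pmod N$, and they sum to one for each head. It has the solution $y_t^\star=2^kT_jv$. From any starting date, every copy completes a full round within $3P$ dates and then evolves by $M$. Hence (14) gives condition (i) of Lemma 4, with $\gamma=2^{1/P}$.

*Step 5: scores.* Let $u_j=T_jv/|T_jv|$, with indices modulo $N$, and fix any $\lambda>0$. Set

$$s^m_{t,\ell}=\log\pi^m_{j,\ell}+\lambda\,u_{j-1}^\top y_{t-1}\quad\text{if }\pi^m_{j,\ell}>0\text{ for some node }j,$$

and $s^m_{t,\ell}=0$ otherwise. The node $j$ is determined by $\ell$, so these scores have the time-invariant form (3).

At a date $t\equiv j$, the vector $y^\star_{t-1}$ is a positive multiple of $u_{j-1}$, with length of order $\gamma^t$. The unit vectors $u_i$ are distinct. If $y_{t-1}$ is within $\epsilon R\gamma^t$ of $Ry^\star_{t-1}$, with $\epsilon$ small and $R$ large, the lags of node $j$ therefore outscore all others by at least $cR\gamma^t$. Among those lags, the weights are proportional to $\pi^m_{j,\ell}$. This is condition (ii) of Lemma 4. □

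### 5.3 Computation and interpretation

The quantity $\varrho$ is continuous and can be computed to any prescribed accuracy (Morris, 2016, Theorem 2.1 and Section 2.4). For rank-one heads it has a closed form.

**Corollary 1** (Explicit cases)**.** *(i) If $B^m=u_mv_m^\top$, as when values are one-dimensional, then $\varrho$ is the spectral radius of the $H\times H$ matrix with entries $|v_m^\top u_{m'}|$. In particular, $\varrho=\sum_m|B^m|$ when $n=1$.*

*(ii) If constant weights turn the model into a linear VAR with coefficients $A_1,\dots,A_L$, then $\varrho(B^1,\dots,B^H)\ge\varrho(A_1,\dots,A_L)$.*

*Proof.* For (i), $|B_w|=|u_{m_1}|\,|v_{m_k}|\prod_i|v_{m_i}^\top u_{m_{i+1}}|$. For (ii), expand each product of the matrices $A_\ell=\sum_m\alpha^m_\ell B^m$ and use $\sum_\ell\alpha^m_\ell=1$. □

A prior restricted to $\varrho<1$ guarantees stationarity and leaves the query and key projections free. Up to its boundary, no larger set of base matrices does so for all context lengths. The restriction has a cost. The stable AR(2) with coefficients $(1.3,-0.4)$ has $\varrho\ge1.7$ in every attention representation, so such a guarantee around it must also restrict the scores or the context length.

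The general construction uses long contexts and special scores. The next example shows that explosion can occur with four lags and on an open set of score parameters.

**Example 3** (Stable at every date, explosive over time)**.** Let

$$B^1=\beta\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B^2=\beta\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \tfrac12<\beta<\tfrac1{\sqrt2},$$

so that $\varrho=2\beta>1$. Freeze the weights at any values, and let $\phi_m(\zeta)=\sum_\ell\alpha_\ell^m\zeta^\ell$. The characteristic determinant is $1-\beta^2(\phi_1^2+\phi_2^2)$, which has no zero in the closed unit disk. Every frozen-coefficient VAR is therefore stable.

Now take $L=4$ and $K^m=G^\top B^m$, where $G$ is the counterclockwise quarter turn. Set $u_t=G^t(1,0)^\top$. When each past $y_t$ points close to $u_t$, the two heads select lags $(4,3)$ at even dates and $(2,1)$ at odd dates. The component along $u_t$ then obeys

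$$\xi_t=\beta(\xi_{t-4}+\xi_{t-3})\ \ (t\text{ even}),\qquad \xi_t=\beta(\xi_{t-2}+\xi_{t-1})\ \ (t\text{ odd}).$$

The orthogonal component obeys the same recursion with $-\beta$. Since $2\beta>1$, there is a $\gamma>1$ at which $\beta\begin{pmatrix}\gamma^{-4}&\gamma^{-3}\\\gamma^{-1}&\gamma^{-2}\end{pmatrix}$ has Perron root one. Its Perron vector gives a positive solution of order $\gamma^t$. By comparison with that solution, the transition matrices of both components are $O(\gamma^{t-s})$, and Lemma 4 applies. The score gaps are quadratic in the level of the data, so the model remains explosive for all nearby $K^m$ and arbitrary $a^m_\ell$, $b^m_\ell$ and $f^m$.

### 5.4 Multi-layer models

In the multi-layer model of ADRR (Section 6), each sublayer acts on a layer-normalized input and so has bounded output. If the mean is read from the residual stream at the latest position, it equals $W_\mu W_xy_{t-1}$ plus a bounded continuous function of the window. At any depth, the proof of Lemma 1 then gives stability when $\rho(W_\mu W_x)<1$. Projection on a left eigenvector gives explosion when $\rho(W_\mu W_x)>1$.

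## 6 Conclusion

The long-run behavior of an attention-based VAR cannot be read from the linear VAR that it nests, or from its frozen coefficients. With one nondegenerate head, the spectral radius of the base matrix separates stationarity from explosion. With several heads, the 1-radius is the exact threshold for stationarity under all attention parameters. At a unit root in the one-factor model, selection among past shocks produces linear trends, growing cycles or stationarity.

Some questions remain open. Theorem 2 does not cover the boundaries between phases or the root $-1$, and we have no full phase diagram for several unit roots. Theorem 3 does not settle the case $\varrho=1$, nor does it classify each individual multi-head model with $\varrho>1$. Finally, our results are asymptotic. When attention is weak, the behavior they describe may take a long time to appear, and measuring that time would show how much it matters at usual forecast horizons.
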